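\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\vDC}{v_{\mathrm{DC}}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Diag}{Diag}

\title{Reweighted D.C. Bounds Escape Fractional Clique Covers\\
up to the Sharp Threshold $1/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ao and Xia proved that the optimal difference-of-convex (D.C.) bound for the
Motzkin--Straus program never exceeds the reciprocal of the Lov\'asz theta
number. Their proof covers every reweighted program whose edge coefficients
are at least one. We show that, in this class, theta cannot be replaced by the
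fractional clique cover number or by any function of it that tends to
infinity. Over graphs whose fractional clique cover number tends to infinity,
the supremum of the reweighted D.C. bound tends to exactly $1/4$. The
reweighted bound can even be exact on graphs with any prescribed stability
number $k\geq5$ and arbitrarily large fractional clique cover number. For
$k\leq3$ this is impossible.
\end{abstract}

\section{Introduction}\label{sec:intro}

A symmetric matrix $Q\in\R^{n\times n}$ defines the standard quadratic program
\[
  v_{\mathrm{QPS}}(Q)=\min\{x^TQx:~x\in\Delta\},\qquad
  \Delta:=\{x\in\R^n:~x\geq0,\ e^Tx=1\},
\]
where $e$ is the vector of ones. Let $G=(V,\mathcal E)$ be a simple graph on
$n\geq1$ vertices, with adjacency matrix $A$ and stability number $\alpha(G)$.
Motzkin and Straus~\cite{MS} proved that $v_{\mathrm{QPS}}(I+A)=1/\alpha(G)$.
Increasing the edge coefficients does not change this value, because a
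minimizer is supported on a stable set. Thus every matrix in the class
\[
  \cM(G):=\{Q=Q^T:~Q_{uu}=1,\ \ Q_{uv}\geq1\text{ for }\{u,v\}\in\mathcal E,
  \ \ Q_{uv}=0\text{ otherwise}\}
\]
of Gibbons et al.~\cite{GHPR} gives an exact formulation of $1/\alpha(G)$.

The fractional clique cover number $\bar\chi_f(G)$ is the least total weight of
a nonnegative weighting of the cliques that gives every vertex weight at least
one. The theta number of Lov\'asz~\cite{Lov} satisfies
\[
  \alpha(G)\leq\vartheta(G)\leq\bar\chi_f(G).
\]
The second inequality can be arbitrarily loose. The graphs of Frankl and
R\"odl~\cite{FR} give examples with $\vartheta$ close to $2$ and $\bar\chi_f$
unbounded; see also~\cite{KG}.

\textbf{Some notation.}
We write $X\succeq0$ when $X$ is positive semidefinite, $X\bullet Y$ for the
trace inner product, $\|\cdot\|$ for the Euclidean norm, and
$[q]=\{1,\ldots,q\}$. The expression $a=b\pm\delta$ means $|a-b|\leq\delta$.
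The proofs are phrased in terms of the complement $H$ of $G$. The symbols
$u\sim v$ and $N(u)$ denote adjacency and open neighborhoods \emph{in $H$}.
Stable sets of $H$ are cliques of $G$, so $\bar\chi_f(G)$ is the fractional
chromatic number $\chi_f(H)$.

The D.C. bounds were introduced by Bomze~\cite{Bom}. The best of them is
\[
  \vDC(Q):=\sup\Bigl\{\min_{x\in\Delta}x^TSx-\max_uT_{uu}:~
  Q=S-T,\ S,T\succeq0\Bigr\}\leq v_{\mathrm{QPS}}(Q).
\]
Anstreicher and Burer~\cite{AB} expressed it as
\begin{equation}\label{eq:sdp}
  \vDC(Q)=\min\{Q\bullet X:~e^TXe=1,\ 0\preceq X\preceq\Diag(Xe)\},
\end{equation}
and asked whether $\vDC(I+A)\leq1/\vartheta(G)$. Further comparisons among
bounds for standard quadratic programs appear in~\cite{BLT}.

Ao and Xia~\cite{AX} answered the question, and showed that the inequality is
strict when $\vartheta(G)>\alpha(G)$. They construct a feasible point of
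\eqref{eq:sdp} that has trace $1/\vartheta(G)$ and vanishes on $\mathcal E$.
The edge coefficients play no role at this point, so their proof gives
\begin{equation}\label{eq:AX}
  \vDC(Q)\leq\frac1{\vartheta(G)}\qquad\text{for every }Q\in\cM(G).
\end{equation}

It is natural to ask whether $\vartheta$ in \eqref{eq:AX} can be replaced by
$\bar\chi_f$. The recent energy inequality of Kumar and Pragada~\cite{KP}
points in this direction. It states that the positive adjacency eigenvalues of
an $n$-vertex graph $H$ sum to at least $n-\alpha(H)$. Suppose that $G$ is
vertex-transitive, and let $\Pi$ project onto the eigenspaces of $H$ with
nonnegative eigenvalue. Then $\Pi/n$ is feasible in \eqref{eq:sdp}, and hence
$\vDC(I+A)\leq\alpha(H)/n=1/\bar\chi_f(G)$.

In this paper, we show that \eqref{eq:AX} admits no such improvement, and we
determine how much a large fractional clique cover number does imply:
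\begin{equation}\label{eq:limit}
  \lim_{\Lambda\to\infty}\ \sup\{\vDC(Q):~Q\in\cM(G),\
  \bar\chi_f(G)\geq\Lambda\}=\frac14 .
\end{equation}
Moreover, for every integer $k\geq5$ and every $\Lambda$, there are $G$ and
$Q\in\cM(G)$ with
\begin{equation}\label{eq:exact}
  \vDC(Q)=\frac1{\vartheta(G)}=\frac1{\alpha(G)}=\frac1k,
  \qquad \bar\chi_f(G)\geq\Lambda .
\end{equation}
The entries of $Q$ in \eqref{eq:exact} are bounded by an absolute constant.
For $k\leq3$ and large $\Lambda$, no such example exists. The examples use
edge coefficients larger than one, so they do not decide whether
$\vDC(I+A)\leq1/\bar\chi_f(G)$ for all graphs.

The construction attaches many copies of a graph to a new stable set, as in
the work of Descartes~\cite{Des} and Ne\v{s}et\v{r}il and R\"odl~\cite{NR}.
Here this must be done while controlling the densities of all stable sets and
keeping a gap between the Euclidean lengths of edges and nonedges. The upper
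bound uses the Markov type inequality for Hilbert space~\cite{Ball}, the chain
condition associated with semi-ladders~\cite{FPST}, and the random deletion
argument behind Hansel's lemma~\cite{Han}. Its rank argument is suggested by
the theory of weakly normal structures~\cite{HP}, but uses no model theory.

\section{Separation and sharpness}\label{sec:main}

We first restate the D.C. bound in terms of distances. We then construct the
examples that give the lower bound in \eqref{eq:limit}, and afterwards prove
the matching upper bound.

\begin{lemma}\label{lem:geom}
Let $Q$ be symmetric with unit diagonal.
\begin{enumerate}
\item[(a)] If vectors $s_u,t_u$ satisfy
\begin{equation}\label{eq:rep}
  Q_{uv}=1+\tfrac12\|t_u-t_v\|^2-\tfrac12\|s_u-s_v\|^2
  \qquad\text{for all }u,v,
\end{equation}
then $\vDC(Q)\geq1-\max_u\|s_u\|^2$.
\item[(b)] If $\vDC(Q)>\nu$, then there are vectors $x_u,y_u$ with
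$\|x_u-y_v\|^2=2-4\nu+2Q_{uv}$ for all $u,v$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $\eta>0$, set
\[
  T=\bigl(L-\tfrac12\|t_u-t_v\|^2\bigr)_{u,v}+\eta I,\qquad
  S=\bigl(L+1-\tfrac12\|s_u-s_v\|^2\bigr)_{u,v}+\eta I .
\]
Then $Q=S-T$. Both matrices are positive definite on $e^\perp$, so both are
positive semidefinite for large $L$. We have $T_{uu}=L+\eta$, and
$x^TSx\geq L+1-\sum_ux_u\|s_u\|^2$ on $\Delta$. Let $\eta\to0$.

(b) Take a decomposition $Q=S-T$ of value at least $\nu$, and write $S$ and $T$
as Gram matrices of vectors $\hat s_u$ and $t_u$. Let $\hat s$ be the point of
least norm in the convex hull of the $\hat s_u$, and put $s_u=\hat s_u-\hat s$.
Then \eqref{eq:rep} holds. Since $\hat s_u^T\hat s\geq\|\hat s\|^2$,
\[
  \|s_u\|^2\leq S_{uu}-\|\hat s\|^2
  =1+T_{uu}-\min_{x\in\Delta}x^TSx\leq1-\nu .
\]
Put $\beta_u=\sqrt{2(1-\nu-\|s_u\|^2)}$, $x_u=(s_u,t_u,\beta_u,0)$ and
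$y_u=(-s_u,t_u,0,\beta_u)$. The parallelogram law gives
\[
  \|x_u-y_v\|^2=4(1-\nu)+\|t_u-t_v\|^2-\|s_u-s_v\|^2=2-4\nu+2Q_{uv}.\qedhere
\]
\end{proof}

The construction uses two published results.
\begin{enumerate}
\item[(FR)] \cite{FR} For $0<\gamma<1/4$ there is $c_\gamma>0$ with the
following property. If $(1-\gamma)m$ is an even integer, every subset of
$\{\pm1\}^m$ with no two points at Hamming distance $(1-\gamma)m$ has at most
$(2-c_\gamma)^m$ points.
\item[(RH)] (Reverse hypercontractivity~\cite{MORSS}.) Let $0<\tau<1$ and let
$z$ be uniform on $\{\pm1\}^D$. Let $z'$ be a \emph{$\tau$-noisy copy} of $z$,
obtained by multiplying its coordinates by independent signs of mean $\tau$.
If $X,Y\subseteq\{\pm1\}^D$ have density at least $\mu$, then
$\Pr[z\in X,\ z'\in Y]\geq\mu^{2/(1-\tau)}$.
\end{enumerate}

Copies of a graph will be placed at points of a grid $[q]^M$, and new vertices
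on its lines. For $y\in[q]^M$, the \emph{line} $\ell_i(y)$ is the word obtained
by replacing $y_i$ with $*$. Let $\cL$ be the set of all $Mq^{M-1}$ lines.
Given labels $z(\ell)$ and a set $J\subseteq\cL$, write
\[
  z(y)=\bigl(z(\ell_i(y))\bigr)_{i\in[M]},\qquad
  \xi_J(y)=\bigl(\mathbf 1_J(\ell_i(y))\bigr)_{i\in[M]} .
\]
The next lemma says that a set $J$ chosen after seeing all the labels does
essentially no better than one in which each line sees only its own label.

\begin{lemma}\label{lem:transfer}
Let $\Omega$ be a finite set, $M\geq2$, $\eta>0$, and
$\Psi:\Omega^M\times\{0,1\}^M\to\R$. Suppose that $\Ex\Psi(z,\xi)\leq c$
whenever the pairs $(z_i,\xi_i)$ are independent and each $z_i$ is uniform on
$\Omega$. Give the lines independent uniform labels in $\Omega$. Then, with
probability tending to one as $q\to\infty$,
\[
  q^{-M}\sum_{y\in[q]^M}\Psi(z(y),\xi_J(y))\leq c+\eta
  \qquad\text{for every }J\subseteq\cL .
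\]
\end{lemma}

\begin{proof}
We use the weak regularity argument of Frieze and Kannan~\cite{FK}.
Identify the lines of direction $i$ with $[q]^{M-1}$, under the uniform
measure. A \emph{cylinder} is a subset whose indicator does not depend on one
of the coordinates. A \emph{box} is an intersection of cylinders. Each box is
an intersection of $M-1$ cylinders, so there are at most $2^{Mq^{M-2}}$ boxes.
For a box $B$ and $\omega\in\Omega$, Hoeffding's inequality shows that
\begin{equation}\label{eq:box}
  \Pr_\ell[\ell\in B,\ z(\ell)=\omega]
  =\frac{\Pr_\ell[\ell\in B]}{|\Omega|}\pm q^{-1/3}
\end{equation}
fails with probability at most $2\exp(-2q^{M-5/3})$. Hence, with probability
tending to one, \eqref{eq:box} holds for all $i$, $B$ and $\omega$. Assume that
it does.

Fix $J$ and a small $\kappa>0$. For $a\in\Omega\times\{0,1\}$, let $h_{i,a}$ be
the indicator of the lines $\ell$ of direction $i$ with
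$(z(\ell),\mathbf 1_J(\ell))=a$. There is a partition of these lines into at
most $2^{M/\kappa^2}$ boxes such that the conditional expectations
$\bar h_{i,a}$ on its parts satisfy
\begin{equation}\label{eq:reg}
  \bigl|\Ex\,(h_{i,a}-\bar h_{i,a})\mathbf 1_B\bigr|\leq\kappa
  \qquad\text{for all $a$ and all boxes }B.
\end{equation}
Indeed, start with the trivial partition. Whenever \eqref{eq:reg} fails, refine
by the $M-1$ cylinders defining $B$. The parts remain boxes, and
$\sum_a\Ex\,\bar h_{i,a}^2$, which is at most one, increases by more than
$\kappa^2$.

In $\Ex_y\prod_ih_{i,a_i}(\ell_i(y))$, replace the factors by $\bar h_{i,a_i}$
one at a time. For $j\neq i$, the $j$th factor takes values in $[0,1]$ and does
not depend on $y_j$. Thus, for fixed $y_i$, the product of these factors is an
average of indicators of boxes. By \eqref{eq:reg}, each replacement changes the
expectation by at most $\kappa$. The law of $(z(y),\xi_J(y))$ is therefore
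within $\ell_1$-distance $M\kappa(2|\Omega|)^M$ of a mixture of product laws,
indexed by $y$.

In the product law indexed by $y$, the law of $z_i$ is the distribution of the
labels on the part containing $\ell_i(y)$. By \eqref{eq:box}, its
$\ell_1$-distance from the uniform law is on average at most
$2^{M/\kappa^2}|\Omega|q^{-1/3}$. Replace it by the uniform law, keeping the
conditional law of $\xi_i$ given $z_i$. The hypothesis now applies to each
product law. The average in the statement is thus at most
\[
  c+\max|\Psi|\cdot
  \bigl(M\kappa(2|\Omega|)^M+M2^{M/\kappa^2}|\Omega|q^{-1/3}\bigr).
\]
Choose $\kappa$ small and then $q$ large.
\end{proof}

Let $F$ be a graph. An \emph{$F$-graph} is a graph $H$ whose vertices are
partitioned into nonempty layers $L_a$, $a\in V(F)$, with edges between $L_a$
and $L_b$ only when $ab$ is an edge of $F$. Vertices in $L_a$ and $L_b$ are
\emph{close} if $a=b$, or if $a$ and $b$ have a common neighbor in $F$.
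For $C\subseteq V(H)$, put $\mu_a(C)=|C\cap L_a|/|L_a|$.

\begin{lemma}\label{lem:layers}
Fix $\theta,\tau\in(0,1)$ and put $\rho=\theta\tau$. For every graph $F$ and
$\eta\in(0,1]$ there is an integer $d$ with the following property. For every
$\delta>0$ there are an $F$-graph $H$ and a random vector
$\sigma\in\{\pm1\}^{V(H)}$ such that, with $K_{uv}=\Ex\,\sigma_u\sigma_v$:
\begin{enumerate}
\item[(i)] $H$ has an orientation with all outdegrees at most $d$;
\item[(ii)] $K_{uv}=\rho\pm\delta$ if $u\sim v$; $|K_{uv}|\leq\theta^2+\delta$
if $u,v$ are distinct and nonadjacent; and $|K_{uv}|\leq\theta^3+\delta$ if
$u,v$ are neither adjacent nor close;
\item[(iii)] $\sum_{a\in W}\mu_a(C)\leq\alpha(F[W])+\eta$ for every stable set
$C$ of $H$ and every induced subgraph $F[W]$ of $F$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $|V(F)|$, starting from the graph with no vertices.
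Fix $a\in V(F)$. Let $H_0,\sigma,K,d_0$ be given by the lemma for $F-a$, with
parameters $\eta/2$ and $\delta_0=\delta/2$. After multiplication by an
independent uniform sign, $\sigma$ and $-\sigma$ have the same law. Let
$\Gamma$ be the set of neighbors of $a$ in $F$, and let
$U=\bigcup_{b\in\Gamma}L_b$. If $\Gamma$ is empty, add one isolated vertex with
an independent uniform sign. Otherwise, set
\[
  \eta'=\frac{\eta}{10},\qquad \mu=\frac{\eta'}{2|V(F)|},\qquad
  \beta=\mu^{1+2/(1-\tau)},
\]
and choose an integer $p\geq2$ with $(1-\beta)^p\leq\mu$. Put $d=d_0+p$, which
does not depend on $\delta$. Finally, set
\[
  n_0=|V(H_0)|,\qquad M=p|U|,\qquad \lambda=5M/\eta'^2,
\]
and let $\Omega=\{\pm1\}^D$, where
\begin{equation}\label{eq:D}
  D\geq\frac{2(n_0^2+Mn_0+M\lambda n_0^2)}{\eta'\delta_0^2}.
\end{equation}
On $\Omega$ we use the normalized inner product $\langle z,z'\rangle=z^Tz'/D$.

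\medskip\noindent\emph{Step 1: a single copy.}
A random \emph{placement} $(g,r,\pi)$ is drawn as follows. The $D$ coordinates
of $g:V(H_0)\to\Omega$ are independent copies of $\sigma$. The map
$r:[M]\to U$ is an independent, uniformly random $p$-to-one map. Given $g$ and
$r$, the points $\pi_1,\ldots,\pi_M$ are independent, and $\pi_i$ is a
$\tau$-noisy copy of $g(r(i))$.

Given $\xi\in\{0,1\}^M$, call $u\in U$ \emph{free} if $\xi$ vanishes on
$r^{-1}(u)$. Let $U(r,\xi)$ be the set of free vertices, and define
\begin{gather*}
  \psi(r,\xi)=\min\Bigl\{1,\sum_{b\in\Gamma}\mu_b(U(r,\xi))\Bigr\},\qquad
  f(z)=|\Omega|^M\Pr[\pi=z],\\
  \Psi(z,\xi)=f(z)\,\Ex[\psi(r,\xi)\mid\pi=z]+\frac1M\sum_i\xi_i .
\end{gather*}
We claim that $\Psi$ satisfies the hypothesis of Lemma~\ref{lem:transfer} with
$c=1+\eta'$.

Given independent pairs $(z_i,\xi_i)$ as in that hypothesis, let
$\phi_i(\omega)=\Pr[\xi_i=1\mid z_i=\omega]$ and $\phi=\frac1M\sum_i\phi_i$.
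Then
\[
  \Ex\Psi=\Ex\,\psi(r,\xi')+\Ex\,\phi,
\]
where, given a placement, the bits $\xi'_i$ are independent with means
$\phi_i(\pi_i)$. If $\Ex\,\phi\leq\eta'$, the claim follows from $\psi\leq1$.
Otherwise, $\{\phi\geq\mu\}$ has density at least $\mu$. Let
$\mathcal T\phi(\omega)$ be the mean of $\phi$ at a $\tau$-noisy copy of
$\omega$. By (RH), the set $\{\mathcal T\phi<\beta\}$ has density less than
$\mu$. For $u\in U$, the point $g(u)$ is uniform, and $r^{-1}(u)$ is an
independent uniform $p$-subset of $[M]$. Maclaurin's inequality gives
\[
  \Pr[u\text{ is free}]
  =\Ex\prod_{i\in r^{-1}(u)}\bigl(1-\mathcal T\phi_i(g(u))\bigr)
  \leq\Ex\bigl(1-\mathcal T\phi(g(u))\bigr)^p\leq2\mu .
\]
Hence $\Ex\,\psi(r,\xi')\leq\eta'$, and the claim follows from $\phi\leq1$.

\medskip\noindent\emph{Step 2: sampling the copies.}
Let $q$ be large and put $n_*=\lambda q^{M-1}$. Give the lines of $[q]^M$
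independent uniform labels in $\Omega$. Given the labels, treat the points $y$
independently. \emph{Select} $y$ with probability $\lambda f(z(y))/q$. If it is
selected, give it a placement $(g_y,r_y,\pi_y)$ drawn conditionally on
$\pi_y=z(y)$.

After averaging over the labels, each point is selected with probability
$\lambda/q$, and its placement then has the original law. Points with no common
line behave independently. Two distinct points on a common line of direction
$i$ share no other line. Since $\pi_i$ is uniform, they are both selected with
probability $(\lambda/q)^2$. Their placements are then distributed as two
independent placements conditioned to have the same $\pi_i$.

Call a selected point $y$ \emph{good} if, for all $u,v\in V(H_0)$, all
$i\in[M]$, and all other selected points $y'$ on $\ell_i(y)$,
\begin{align}
  \langle g_y(u),g_y(v)\rangle&=K_{uv}\pm\delta_0,\label{eq:g1}\\
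  \langle g_y(u),z(\ell_i(y))\rangle&=\tau K_{u,r_y(i)}\pm\delta_0,\label{eq:g2}\\
  \langle g_y(u),g_{y'}(v)\rangle
  &=\tau^2K_{u,r_y(i)}K_{v,r_{y'}(i)}\pm\delta_0.\label{eq:g3}
\end{align}
Condition on the selection of the one or two points involved, and on their maps
$r$. Each left side is then an average of $D$ independent signs with the stated
mean. For \eqref{eq:g3}, this uses the sign symmetry of $\sigma$, which gives
$\Ex[g(u)\mid r,\pi_i]=\tau K_{u,r(i)}\pi_i$. By Chebyshev's inequality, each
condition fails with probability at most $1/(D\delta_0^2)$. By \eqref{eq:D}, the
expected number of selected points that are not good is at most $\eta'n_*/2$.
The selection events are pairwise independent, so at least $(1-\eta')n_*$
points are selected with probability $1-o(1)$. Thus, with probability at least
$1/2-o(1)$, there are at least $(1-2\eta')n_*$ good points.

For $J\subseteq\cL$, let $Z_J=\sum_y\psi(r_y,\xi_J(y))$, where the sum is over
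the selected points. By Step~1 and Lemma~\ref{lem:transfer}, with probability
$1-o(1)$ the labels satisfy
\[
  \Ex[Z_J\mid\text{labels}]\leq\bigl(1+2\eta'-|J|/|\cL|\bigr)n_*
  \qquad\text{for every }J .
\]
Given such labels, $Z_J$ is a sum of independent variables in $[0,1]$, with mean
at most $2n_*$. By Bernstein's inequality, it exceeds its mean by $\eta'n_*$
with probability at most $\exp(-\eta'^2n_*/5)=\exp(-|\cL|)$. There are only
$2^{|\cL|}$ sets $J$. We can therefore fix an outcome in which the set $Y$ of
good points has size at least $(1-2\eta')n_*$, and
$Z_J\leq(1+3\eta'-|J|/|\cL|)n_*$ for all $J$. Since $0\leq\psi\leq1$,
\begin{equation}\label{eq:avg}
  \frac{|J|}{|\cL|}+\frac1{|Y|}\sum_{y\in Y}\psi(r_y,\xi_J(y))
  \leq1+5\eta'=1+\frac\eta2\qquad\text{for every }J\subseteq\cL .
\end{equation}

\medskip\noindent\emph{Step 3: the graph.}
Take disjoint copies $\{y\}\times H_0$ for $y\in Y$, keeping each vertex in its
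layer, and add the layer $L_a=\cL$. Join $(y,r_y(i))$ to $\ell_i(y)$ for all
$y\in Y$ and $i\in[M]$. This is an $F$-graph $H$. Orienting the new edges
towards $\cL$ proves (i).

Let $C$ be stable in $H$, let $J=C\cap\cL$, and let $C_y$ be the stable set that
$C$ induces in the $y$th copy. For $b\neq a$, the density $\mu_b(C)$ is the
average of the $\mu_b(C_y)$. This proves (iii) when $a\notin W$. Suppose that
$a\in W$. We have $C_y\cap U\subseteq U(r_y,\xi_J(y))$. Apply the induction
hypothesis to $W\setminus\{a\}$, and to $W\setminus(\Gamma\cup\{a\})$, which
has stability number at most $\alpha(F[W])-1$. Together these give
\[
  \sum_{b\in W\setminus\{a\}}\mu_b(C_y)
  \leq\alpha(F[W])-1+\frac\eta2+\psi(r_y,\xi_J(y)).
\]
Averaging over $y\in Y$ and using \eqref{eq:avg} proves (iii).

\medskip\noindent\emph{Step 4: the signs.}
Extend the labels by $z((y,u))=g_y(u)$. Give $(y,u)$ the \emph{address}
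$\{(j,y_j):j\in[M]\}$, and give $\ell_i(y)$ the address $\{(j,y_j):j\neq i\}$.
Let $P(x)$ be the address of a vertex $x$ of $H$. Choose a uniform coordinate
$k\in[D]$ and independent signs $\zeta_o$, $o\in[M]\times[q]$, of mean $\theta$.
Define
\[
  \sigma'_x=z(x)_k\prod_{o\in P(x)}\zeta_o,\qquad\text{so that}\qquad
  K'_{xx'}:=\Ex\,\sigma'_x\sigma'_{x'}
  =\langle z(x),z(x')\rangle\,\theta^{|P(x)\triangle P(x')|}.
\]
If $|P(x)\triangle P(x')|\geq3$, the vertices are nonadjacent and
$|K'_{xx'}|\leq\theta^3$. The remaining pairs of distinct vertices are of four
kinds.
\begin{itemize}
\item Both lie in one copy. Then (ii) follows from \eqref{eq:g1} and the
induction hypothesis.
\item Both are lines. They are close and nonadjacent, and
$|K'_{xx'}|\leq\theta^2$.
\item The pair is $(y,u),\ell_i(y)$. Put $w=r_y(i)$. By \eqref{eq:g2},
$K'_{xx'}=\rho K_{uw}\pm\delta_0$. If $u=w$, the pair is an edge and
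$K'_{xx'}=\rho\pm\delta_0$. If $u\sim w$, the pair is close and
$|K'_{xx'}|\leq\theta^2+\delta$. Otherwise, $|K_{uw}|\leq\theta^2+\delta_0$, and
so $|K'_{xx'}|\leq\theta^3+\delta$.
\item The pair is $(y,u),(y',v)$, with $y\neq y'$ on a common line of direction
$i$. Put $w=r_y(i)$ and $w'=r_{y'}(i)$. By \eqref{eq:g3},
$K'_{xx'}=\rho^2K_{uw}K_{vw'}\pm\delta_0$. If $u=w$ and $v=w'$, the pair is
close and $|K'_{xx'}|\leq\theta^2+\delta$. Otherwise, one of $|K_{uw}|$ and
$|K_{vw'}|$ is at most $\theta+\delta_0$, and so
$|K'_{xx'}|\leq\theta^3+\delta$.
\end{itemize}
This proves (ii).
\end{proof}

\begin{theorem}\label{thm:lower}
For every $\eps\in(0,1/20]$ there is a constant $B(\eps)$ with the following
property. For every $\Lambda\geq2$, there are a graph $G$ and a matrix
$Q\in\cM(G)$, with entries at most $B(\eps)$, such that
\[
  \alpha(G)=2,\qquad \bar\chi_f(G)\geq\Lambda,\qquad
  \vDC(Q)\geq\frac14-\eps .
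\]
\end{theorem}

\begin{proof}
Choose $\theta$ close to one, and then $\tau$ close to one, so that
$\rho=\theta\tau$ satisfies
\begin{equation}\label{eq:ratio}
  \frac{1-\theta^j}{1-\rho}>j-\eps\qquad(j=2,3).
\end{equation}
Fix a rational $\gamma\in(0,\eps/4]$. Let $F$ be the graph on the unit vectors
$\{\pm1/\sqrt m\}^m$ in which two vectors are adjacent when they differ in
exactly $(1-\gamma)m$ coordinates. By (FR), we can choose $m$ so that
$|V(F)|\geq\Lambda(\alpha(F)+1)$. Adjacent vectors satisfy
$\|a-b\|^2=4(1-\gamma)$ and $\|a+b\|^2=4\gamma$. Vectors with a common neighbor
therefore satisfy $\|a-b\|^2\leq16\gamma<1$. In particular, $F$ is
triangle-free.

Apply Lemma~\ref{lem:layers} with $\eta=1$ to obtain $d$. By \eqref{eq:ratio},
we can choose $\delta>0$ so that $\kappa=(d+1)\delta$ satisfies
\begin{equation}\label{eq:ratio2}
  \frac{1-\theta^j-\delta}{1+\kappa-\rho}\geq j-\eps\qquad(j=2,3).
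\end{equation}
Let $H$ and $K$ be given by the lemma, and let $G$ be the complement of $H$.
Give each vertex of $L_a$ weight $1/|L_a|$. The total weight is $|V(F)|$, and by
(iii) each clique of $G$ has weight at most $\alpha(F)+1$. Hence
$\bar\chi_f(G)\geq\Lambda$. Thus $H$ has an edge. It is triangle-free because
$F$ is, so $\alpha(G)=2$.

We next make all edge lengths exactly equal. Let $k_u$ be unit vectors with
Gram matrix $K$, and let $e_u,e'_u$, $u\in V(H)$, be orthonormal vectors. Using
the orientation in (i), set
\[
  c_u=\sqrt\delta\,e_u+\frac1{\sqrt\delta}\sum_{u\to v}(\rho-K_{uv})e_v
  +\lambda_ue'_u ,
\]
where $\lambda_u$ is chosen so that $\|c_u\|^2=\kappa$. This is possible by (i)
and (ii). Adjacent vertices have no common neighbor, so $c_u^Tc_v=\rho-K_{uv}$
whenever $u\sim v$. Put
\[
  c=\tfrac34+\eps,\qquad w=4c(1-\gamma)-2\in[1+3\eps,2],
\]
and, for $u\in L_a$, define
\[
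  s_u=\sqrt c\,a,\qquad t_u=\sqrt{\frac{w}{2(1+\kappa-\rho)}}\;(k_u,c_u).
\]
Let $Q$ be given by \eqref{eq:rep}.

If $u\sim v$, then $\|t_u-t_v\|^2=w=\|s_u-s_v\|^2-2$, and so $Q_{uv}=0$.
Now let $u,v$ be distinct and nonadjacent in $H$. If they are close, then (ii)
and \eqref{eq:ratio2} give
\[
  \|t_u-t_v\|^2\geq(2-\eps)w\geq1\geq\|s_u-s_v\|^2 .
\]
If they are not close, then
\[
  \|t_u-t_v\|^2\geq(3-\eps)(1+3\eps)\geq3+4\eps=4c\geq\|s_u-s_v\|^2 .
\]
In both cases $Q_{uv}\geq1$. Hence $Q\in\cM(G)$, and Lemma~\ref{lem:geom}(a)
gives $\vDC(Q)\geq1/4-\eps$. Finally, $\|t_u\|^2\leq1/(1-\rho)$, so the entries
of $Q$ are at most $1+2/(1-\rho)$. This number depends only on $\eps$.
\end{proof}

We now show that $1/4$ cannot be increased. Fix $0<\eps<1/4$. Call $H$
\emph{separated} if there are vectors $x_u,y_u$ such that, for all $u,v$,
\begin{equation}\label{eq:sep}
  \|x_u-y_v\|^2=1-4\eps\ \text{ if }u\sim v,\qquad
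  \|x_u-y_v\|^2\geq3-4\eps\ \text{ otherwise}.
\end{equation}
By Lemma~\ref{lem:geom}(b), this holds whenever $\vDC(Q)>1/4+\eps$ for some
$Q\in\cM(G)$. Lemma~\ref{lem:two} draws two combinatorial consequences from
\eqref{eq:sep}. Lemma~\ref{lem:agree} uses them to make the two ends of a random
edge name the same complete bipartite subgraph with probability bounded away
from zero. Theorem~\ref{thm:upper} turns this into a fractional coloring.

An \emph{arc} is an ordered pair $(u,v)$ with $u\sim v$. A probability measure
$m$ on the arcs defines the \emph{$m$-walk} $u_0,v_0,u_1,v_1$. It is the Markov
chain in which each of $(u_0,v_0)$, $(u_1,v_0)$ and $(u_1,v_1)$ has law $m$.
A set of vertices is \emph{closed} if it is an intersection of one or more
neighborhoods. The \emph{rank} $\rk R$ of a closed set is the largest $r$ for
which there is a chain $R=R_0\supsetneq\cdots\supsetneq R_r$ of closed sets.

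\begin{lemma}\label{lem:two}
Let $H$ be separated, and put $h=8\lceil1/\eps\rceil^2+2$.
\begin{enumerate}
\item[(a)] Every $m$-walk satisfies $\Pr[u_0\sim v_1]\geq4\eps$.
\item[(b)] Every closed set has rank at most $h$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The measure $m$ defines a reversible Markov chain on a left and a right copy
of the vertex set. Map the left copy of $u$ to $x_u$ and the right copy of $v$
to $y_v$. Expand each coordinate in eigenfunctions of the chain. Since
$1-\lambda^3\leq3(1-\lambda)$ for $\lambda\in[-1,1]$,
\[
  \Ex\|x_{u_0}-y_{v_1}\|^2\leq3\,\Ex\|x_{u_0}-y_{v_0}\|^2=3(1-4\eps).
\]
By \eqref{eq:sep}, the left side is at least $1-4\eps+2\Pr[u_0\not\sim v_1]$.

(b) Suppose that $R_0\supsetneq\cdots\supsetneq R_h$ are closed. For $i\in[h]$,
choose $v_i\in R_{i-1}\setminus R_i$, and then $u_i$ with $R_i\subseteq N(u_i)$
and $v_i\notin N(u_i)$. Thus $u_i\sim v_j$ for $i<j$, but $u_i\not\sim v_i$.
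Abbreviate $x_{u_i},y_{v_i}$ to $x_i,y_i$. For $k<i<j$,
\begin{equation}\label{eq:ladder}
\begin{aligned}
  2&\leq\|x_i-y_i\|^2-\|x_i-y_j\|^2-\|x_k-y_i\|^2+\|x_k-y_j\|^2\\
   &=-2(x_i-x_k)^T(y_i-y_j)\leq\|x_i-x_k\|^2+\|y_i-y_j\|^2 .
\end{aligned}
\end{equation}
For $1<i<h$, put $d_i=\min_{k<i}\|x_i-x_k\|^2$. These numbers lie in $[0,4]$,
because $x_1,\ldots,x_{h-1}$ are within distance one of $y_h$. Let
$L=\lceil1/\eps\rceil$. By the pigeonhole principle, $2L$ of them lie in one
interval $[d,d+\eps]$. Let $J_1$ consist of the first $L$ of the corresponding
indices, and $J_2$ of the last $L$.

The points $x_i$, $i\in J_1$, have pairwise squared distances at least $d$. By
\eqref{eq:ladder}, the points $y_j$, $j\in J_2$, have pairwise squared distances
at least $2-d-\eps$. The mean squared distance between two families is at least
the sum of their variances. Since $u_i\sim v_j$ on $J_1\times J_2$,
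\[
  1-4\eps\geq\frac{L-1}{2L}\bigl(d+(2-d-\eps)\bigr)
  \geq(1-\eps)(1-\eps/2),
\]
a contradiction.
\end{proof}

A \emph{selection} $\varphi$ assigns to each vertex $u$ a closed set
$\varphi(u)\subseteq N(u)$. A \emph{guess} $\omega$ assigns to each vertex an
arbitrary closed set. Define
\[
  \beta(m)=\max_{\varphi,\omega}\
  \Pr_{(u,v)\sim m}\bigl[v\in\varphi(u)=\omega(v)\bigr].
\]
The maximum does not increase if $\omega(v)$ is replaced by a random closed set
that is conditionally independent of $u$ given $v$. Indeed, one can fix its best
value separately for each $v$.

\begin{lemma}\label{lem:agree}
There is $\beta=\beta(\eps)>0$ such that $\beta(m)\geq\beta$ for every
probability measure $m$ on the arcs of a separated graph.
\end{lemma}

\begin{proof}
Call a sequence of such measures, on possibly different graphs, \emph{diffuse}
if $\beta(m)\to0$. Suppose that one exists. We suppress the index of the
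sequence; all selections and guesses may depend on it. The \emph{order} of a
sequence is the least $r$ for which there are selections $\varphi$ with
\begin{equation}\label{eq:order}
  \limsup\ \Pr_m[v\in\varphi(u),\ \rk\varphi(u)\leq r]>0 .
\end{equation}
Taking $\varphi(u)=N(u)$ shows that the order is at most $h$. Choose a diffuse
sequence whose order $r$ is largest, and selections $\varphi$ as in
\eqref{eq:order}.

Pass to a subsequence on which the probability in \eqref{eq:order} is bounded
away from zero, and condition on that event. Each new measure is at most a fixed
multiple of the old one. The new sequence is therefore still diffuse and still
has order $r$. Thus we may assume that $v\in\varphi(u)$ almost surely. By the
definition of the order,
\begin{equation}\label{eq:fullrank}
  \Pr_m[\rk\varphi(u)\neq r]\to0 .
\end{equation}
Moreover, for any selections $\varphi'$, the $m$-walk satisfies
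\begin{equation}\label{eq:irred}
  \Pr\bigl[v_1\in\varphi'(u_0),\ \varphi(u_1)\not\subseteq\varphi'(u_0)\bigr]\to0 .
\end{equation}
On this event, $v_1$ belongs to $\varphi(u_1)\cap\varphi'(u_0)$, which is a
closed subset of $N(u_1)$ of rank less than $r$. Given $u_1$, this set is
independent of $v_1$. Fixing its best value for each $u_1$ gives a selection, so
a failure of \eqref{eq:irred} would make the order less than $r$.

Let $m'$ be the law of $(u_0,v_1)$ conditioned on $u_0\sim v_1$. We claim that
the sequence $m'$ is diffuse. Let $\varphi',\omega'$ attain $\beta(m')$. By
Lemma~\ref{lem:two}(a), by \eqref{eq:irred}, and since $v_0\in\varphi(u_1)$,
\begin{align*}
  4\eps\,\beta(m')&\leq\Pr[v_1\in\varphi'(u_0)=\omega'(v_1)]\\
  &\leq\Pr[v_0\in\varphi'(u_0)=\omega'(v_1)]+o(1)\leq\beta(m)+o(1).
\end{align*}
The last step holds because $(u_0,v_0)$ has law $m$, and $\omega'(v_1)$ is
independent of $u_0$ given $v_0$. This proves the claim.

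By maximality, $m'$ has order at most $r$. Using Lemma~\ref{lem:two}(a) again,
we obtain selections $\varphi'$ for which the $m$-walk satisfies
\[
  \limsup\ \Pr[v_1\in\varphi'(u_0),\ \rk\varphi'(u_0)\leq r]>0 .
\]
By \eqref{eq:fullrank} and \eqref{eq:irred}, outside an event of probability
$o(1)$, the set $\varphi'(u_0)$ then contains the set $\varphi(u_1)$ of rank
$r$, and so equals it. Hence
\[
  \limsup\ \Pr[v_0\in\varphi(u_1)=\varphi'(u_0)]>0 .
\]
But $(u_1,v_0)$ has law $m$, and $\varphi'(u_0)$ is independent of $u_1$ given
$v_0$. The last probability is therefore at most $\beta(m)$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:upper}
For every $\eps\in(0,1/4)$ there is a constant $\Lambda(\eps)$ such that, for
every graph $G$ and every $Q\in\cM(G)$,
\[
  \vDC(Q)>\frac14+\eps\quad\Longrightarrow\quad
  \bar\chi_f(G)\leq\Lambda(\eps).
\]
\end{theorem}

\begin{proof}
The complement $H$ is separated, and we may assume that it has an edge. By
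Lemma~\ref{lem:agree} and the minimax theorem, there is a random pair
$(\varphi,\omega)$ with
\[
  \Pr[v\in\varphi(u)=\omega(v)]\geq\beta\qquad\text{for every arc }(u,v).
\]
Take independent copies $(\varphi_i,\omega_i)$, $0\leq i\leq h$, and set
\[
  \varphi^*(u)=\bigcap_i\varphi_i(u),\qquad
  \omega^*(u)=\bigcap_i\omega_i(u),\qquad
  \delta=(2^{-h-1}\beta)^{h+1}.
\]
We claim that for each arc $(u,v)$ there is a closed set $R\ni v$ with
\begin{equation}\label{eq:hub}
  \Pr[\varphi^*(u)=\omega^*(v)=R]\geq\delta .
\end{equation}

Write $g(R)=\Pr[R\subseteq\varphi(u)=\omega(v)]$. The smallest closed set $R$
containing $v$ has $g(R)\geq\beta$. Starting from it, replace $R$ by a closed set
$R'\supsetneq R$ whenever $g(R')\geq g(R)/2$. This stops after at most $h$ steps.
At the end, $g(R)\geq2^{-h}\beta$, and $g(R')<g(R)/2$ for every closed
$R'\supsetneq R$.

Now reveal the copies in order. Require each to satisfy
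$R\subseteq\varphi_i(u)=\omega_i(v)$. For $i\geq1$, require also that
$\varphi_i(u)$ does not contain $\bigcap_{j<i}\varphi_j(u)$, unless this
intersection already equals $R$. Each copy meets its requirements with
conditional probability at least $g(R)/2$. Since ranks are at most $h$, the final
intersection then equals $R$. This proves \eqref{eq:hub}.

Give each vertex $u$ the two lists
\[
  \mathcal A(u)=\{R:~\Pr[\varphi^*(u)=R]\geq\delta\},\qquad
  \mathcal B(u)=\{R\ni u:~\Pr[\omega^*(u)=R]\geq\delta\}.
\]
Each has at most $1/\delta$ members. They are disjoint, because the members of
$\mathcal A(u)$ are contained in $N(u)$. Color the closed sets red or blue,
uniformly and independently. Let $C$ consist of the vertices $u$ for which all of
$\mathcal A(u)$ is red and all of $\mathcal B(u)$ is blue. By \eqref{eq:hub},
$\mathcal A(u)$ meets $\mathcal B(v)$ whenever $u\sim v$. Hence $C$ is stable in
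$H$, that is, a clique of $G$. Every vertex belongs to $C$ with probability at
least $4^{-1/\delta}$. Scaling the law of $C$ gives a fractional clique cover of
weight at most $4^{1/\delta}$.
\end{proof}

\begin{corollary}\label{cor:exact}
The limit \eqref{eq:limit} holds. For every integer $k\geq5$ and every
$\Lambda$, there are $G$ and $Q\in\cM(G)$ satisfying \eqref{eq:exact}, with the
entries of $Q$ bounded by an absolute constant. If instead $\alpha(G)\leq3$ and
$\vDC(Q)=1/\alpha(G)$ for some $Q\in\cM(G)$, then $\bar\chi_f(G)$ is bounded by
an absolute constant.
\end{corollary}

\begin{proof}
Theorems~\ref{thm:lower} and~\ref{thm:upper} give \eqref{eq:limit}. The last
assertion follows from Theorem~\ref{thm:upper} with $\eps=1/13$.

For $k\geq5$, take $H$, $s_u$ and $t_u$ from the proof of
Theorem~\ref{thm:lower} with $\eps=1/20$. Then $\|s_u\|^2=4/5\leq1-1/k$. Add to
$H$ a disjoint clique on $k$ vertices, and let $G$ be the new complement. Then
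$\alpha(G)=k$ and $\bar\chi_f(G)\geq\Lambda$. Let the new vectors $s_u$ form a
regular simplex with squared norms $1-1/k$ and squared side length $2$. Let the
new vectors $t_u$ all equal one vector of length $2$ that is orthogonal to the
old ones.

For a new vertex $u$ and an old vertex $v$, we have
$\|t_u-t_v\|\geq2\geq\|s_u-s_v\|$. Hence \eqref{eq:rep} defines a matrix
$Q\in\cM(G)$, and its entries are bounded independently of $k$ and $\Lambda$.
By Lemma~\ref{lem:geom}(a) and \eqref{eq:AX},
\[
  \frac1k\leq\vDC(Q)\leq\frac1{\vartheta(G)}\leq\frac1{\alpha(G)}=\frac1k .\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec:con}

The dominance theorem of Ao and Xia holds for all matrices in $\cM(G)$, and in
that generality it cannot be extended from theta to the fractional clique cover
number. A large fractional clique cover number forces the optimal D.C. bound
down to $1/4+o(1)$, and no further.

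Three questions remain. Corollary~\ref{cor:exact} does not cover stability
number four, where an exact bound lies precisely at the threshold. The proof of
Theorem~\ref{thm:upper} gives no explicit value of $\Lambda(\eps)$. Finally, we
have not decided whether $\vDC(I+A)\leq1/\bar\chi_f(G)$ for every graph. By
Theorem~\ref{thm:lower}, a proof of that inequality would have to use more
about the edge coefficients than the fact that they are at least one.

\end{document}
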